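# A limit on robust learning of Bayesian networks from smoothed counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The NIP-BIC score was designed to make structure learning robust to the equivalent sample size (ESS). It applies BIC to counts that have been smoothed by a prior. This paper asks whether a different smoothing rule could be more robust, and shows that on four or more binary variables none is, beyond constant factors. The reason is a rigidity theorem: a small perturbation of probability tables that commutes with marginalization must violate conditional independence in proportion to the distance by which it moves the marginals. No linearity, continuity or symmetry is assumed. Consequently, with a BIC penalty, every such prior of strength $\alpha$ needs $\Omega(\alpha^2/\log\alpha)$ samples on one of finitely many fixed faithful networks. NIP-BIC attains this order. The bound fails on three variables, and it also fails for a score that leaves the counts outside the logarithm unsmoothed.

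## 1 Introduction

The structure selected by the Bayesian Dirichlet equivalence uniform (BDeu) score (Buntine, 1991; Heckerman *et al.*, 1995) depends strongly on the ESS $\alpha$. Steck and Jaakkola (2002) analyzed extreme values of $\alpha$, and Silander *et al.* (2007) found the dependence at ordinary values too.

Ueno (2011) attributed the sensitivity to the prior term of log-BDeu and to a penalty that varies with the skewness of the data. Removing both gave NIP-BIC, in which the prior survives essentially only as pseudo-counts. This score was much more stable in his experiments, but some sensitivity remained. On the most skewed network with 500 samples, it was correct in all 100 trials at $\alpha=1$ and in 13 trials at $\alpha=100$. In the latter setting it produced 127 extra arcs and missed none (Ueno, 2011, Table 2).

Adding pseudo-counts mixes two distributions, and mixing creates dependence. It is therefore natural to look for a smoothing rule that does not create it. To give a decomposable, likelihood-equivalent estimator, the rule has only to commute with marginalization, which leaves an infinite-dimensional family of candidates.

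This paper proves that all of them have the same defect. Suppose that there are at least four variables, three of them binary. If a rule near the identity moves a marginal by $s$ throughout an open set, it creates a false dependence of order $s$ on one of finitely many networks (Theorem 1). These networks are positive and faithful, and they depend on neither the rule nor the sample size $n$. It follows that a prior of strength $\alpha$ needs a penalty of order $\alpha^2/n$ per parameter (Theorem 2). With a logarithmic penalty, the range of robustness ends at $\alpha\asymp\sqrt{n\log n}$.

We also show that the result is sharp. NIP-BIC attains the bound (Corollary 2). On three binary variables, a nonlinear rule tolerates every $\alpha=o(n)$ (Theorem 3). The same tolerance is available for any number of variables if the prior is used only to estimate parameters and is not counted as data (Theorem 4).

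## 2 Learning Bayesian networks

Let $V=\{x_1,\dots,x_N\}$, where $x_i$ has $r_i\ge2$ states. In a structure $g$, the parent set $\Pi_i$ has $q_i$ configurations, and there are $k(g)=\sum_iq_i(r_i-1)$ parameters. Let $M(g)$ be the set of distributions that factorize according to $g$. A distribution is *faithful* to $g$ if its conditional independences are exactly the d-separations of $g$. We write $P_B$ for the marginal on $B\subseteq V$, and $\hat P$ for the empirical distribution of $n$ independent samples. Norms and distances are $\ell_1$.

A *smoothing rule* $T$ maps some set of distributions on $V$ to distributions on $V$. It is *coherent* if
$$P_B=\tilde P_B\ \Longrightarrow\ T(P)_B=T(\tilde P)_B\qquad\text{for all }B\subseteq V.$$

The usual requirements on an estimator force coherence. Suppose that each conditional table is estimated from the counts of its own family, and that all complete graphs yield the same joint estimate $Q$. Placing $B$ first in a complete graph shows that $Q_B$ depends only on $\hat P_B$. Likewise, every estimated table is a conditional of $Q$.

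Coherent rules are plentiful. Fix a baseline state for each variable. For nonempty $B$ and configurations $x_B$ containing no baseline state, call $P(x_B)$ a *coordinate* of $P$. There are $d=\prod_ir_i-1$ coordinates. By inclusion–exclusion, each cell of $P_B$ is an integer combination of 1 and the coordinates belonging to subsets of $B$. Thus a rule is coherent exactly when each new coordinate on $B$ is some function of $P_B$.

Given $Q=T(\hat P)$, a weight $m>0$ and a penalty $\lambda>0$, define
$$\mathrm{Sc}(g)=m\sum_{i=1}^N\sum_{x_i,\Pi_i}Q(x_i,\Pi_i)\log Q(x_i\mid\Pi_i)-\lambda k(g).\tag{1}$$
Put $Q^g=\prod_iQ(x_i\mid\Pi_i)$. This distribution minimizes the Kullback–Leibler divergence $D(Q\|\cdot)$ over $M(g)$, and
$$\mathrm{Sc}(g)=\text{const}-mD(Q\|Q^g)-\lambda k(g).\tag{2}$$
Equivalent structures have equal scores. A score is *consistent* if, for every $g$ and every positive $P$ faithful to $g$, all its maximizers are equivalent to $g$ with probability tending to one.

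## 3 Previous works

NIP-BIC (Ueno, 2011) is the case
$$T(\hat P)=\frac{n\hat P+\alpha P_0}{n+\alpha},\qquad m=n+\alpha,\qquad\lambda=\tfrac12\log(n+\alpha)\tag{3}$$
of (1), with $P_0$ uniform. Other coherent rules arise from a nonuniform prior network $P_0$, or from product-kernel smoothing with fixed bandwidths (Aitchison and Aitken, 1976).

That mixing can destroy independence goes back to Yule (1903). Kayaalp and Cooper (2002), Steck (2008) and Ueno (2010) studied how skewness and the ESS affect the arcs chosen by BDeu. Suzuki (2017) found further anomalies of BDeu, and Scutari (2016) and Silander *et al.* (2018) proposed replacements. These works analyze particular scores and do not bound what other smoothing rules could achieve.

The closest impossibility results concern opinion pooling. Genest and Wagner (1987) and Pennock and Wellman (1999) showed that pools acting cell by cell, up to normalization, preserve independence only in degenerate cases. Pennock and Wellman also ruled out pooling each conditional probability separately. We borrow from this literature the reduction to a Cauchy-type functional equation. Our rules have a single input, but each smoothed marginal may depend arbitrarily on the entire corresponding table. Moreover, independence need hold only approximately and on finitely many networks. This is what makes a sample-size bound possible.

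We use two published results.

**Fact 1** (Meek, 1995). *For a discrete network, every conditional independence that is not a d-separation imposes a nonzero polynomial equation on the conditional probability parameters.*

**Fact 2** (Chickering, 2002). *If every d-separation of $g'$ holds in $g$, then a sequence of arc additions and covered arc reversals transforms $g$ into $g'$. Covered reversals preserve the equivalence class and $k(g)$.*

## 4 Analysis of coherent smoothing

Throughout this section, $N\ge4$ and three of the variables, called $X,Y,Z$, take values in $\{0,1\}$. The others form a nonempty set $W$ with configurations $w$. We first construct test networks. We then analyze what a rule does to their conditional covariances and to their marginals, and finally pass to the score.

### 4.1 Test networks

A *frame* consists of a positive distribution $\pi$ of $W$ and conditional means $\mu_U(w)\in(0,1)$ for $U\in\{X,Y,Z\}$, where $\mu_X$ does not depend on $w$. Put $v_U=\mu_U(1-\mu_U)$ and $\bar\mu_U=\sum_w\pi_w\mu_U(w)$. Vectors indexed by $w$ are multiplied and divided coordinatewise, and $e_w$ denotes a unit vector.

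Within a frame, a table on $W\cup\{U,U'\}$ is determined by its conditional covariances $a_w=\mathrm{Cov}(U,U'\mid w)$. Denote it by $P_{UU'}(a)$. We use only vectors $a$ for which the table is positive. All sufficiently small vectors qualify.

The *chain* $(UU'U'';a,b)$ is the distribution with marginals $P_{UU'}(a)$ and $P_{U'U''}(b)$ in which $U\perp U''\mid U',W$. Since every function of the binary variable $U'$ is affine, its marginal on $W\cup\{U,U''\}$ is
$$P_{UU''}(ab/v_{U'}).\tag{4}$$

We use the orders $XYZ$, $XZY$ and $YXZ$. The graph of a chain is complete on $W$, has all arcs from $W$ to $Y$ and $Z$, and contains the path $U-U'-U''$ directed away from $X$. The chains are exactly the positive distributions of these graphs.

Below, *generic* means outside the zero set of some nonzero polynomial.

**Lemma 1.** *In each of the three orders, the chain is faithful for a generic choice of the frame, $a$ and $b$. In the orders $XYZ$ and $XZY$, and for each $w^*$, this remains true within the subfamily $b=\beta e_{w^*}$.*

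*Proof.* Our parameters and the conditional probabilities are rational functions of each other, so Fact 1 gives the first claim.

For the second claim, by symmetry take the order $XYZ$. The subfamily allows $Z$ to depend on $Y$ only when $W=w^*$. The d-separations between single variables are $X\perp Z\mid W,Y$ and $X\perp W_i\mid B$ for $B\subseteq W\setminus\{W_i\}$. Each other statement is a system of polynomial equations. It therefore suffices to violate it at one parameter value of the subfamily, possibly on the boundary.

The distribution of $(W,X,Y)$ is unrestricted within its subgraph. Fact 1 handles the statements that do not mention $Z$. Taking $Z$ independent of everything handles those same statements with $Z$ added to the conditioning set. For the remaining statements, take $W$ and $X$ uniform.

- Let $Z=Y$ when $W=w^*$, and let $Z$ be a fresh fair coin otherwise. If $Y$ is an independent fair coin, every $Z\perp Y\mid B$ fails. If $Y=X$, then $Z\perp X\mid B$ and $X\perp W_i\mid B,Z$ fail for $B\subseteq W$.
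- Let $Z$ be the indicator of one state of $W_i$. If $Y$ is an independent fair coin, every $Z\perp W_i\mid B$ fails. If $Y$ is the sum modulo 2 of $X$ and that indicator, then $Z\perp X\mid B$ fails whenever $Y\in B$ and $W_i\notin B$.

Every independence between sets implies the corresponding statements between their members, so this proves faithfulness. □

From now on, all frames and covariance vectors are rational. Lemma 1 supplies finitely many polynomials. Call a frame *good* if none of them becomes identically zero when the frame is substituted. The other frames lie in a proper algebraic set that contains no good frame.

A *test list* $\mathcal L$ is a finite set of pairs $(g,P)$ with $P$ positive and faithful to $g$. An *$(\varepsilon,\delta)$-rule* on $\mathcal L$ is a coherent rule $T$, defined on the listed distributions, such that
$$\|T(P)-P\|\le\varepsilon,\qquad\mathrm{dist}(T(P),M(g))\le\delta\qquad\text{for all }(g,P)\in\mathcal L.$$

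**Convention.** Let $u$ and $u'$ be quantities computed from finitely many values of $T$. We write $u\approx u'$ if there are a test list and constants $\varepsilon,C>0$ such that $|u-u'|\le C\delta$ for every $\delta\ge0$ and every $(\varepsilon,\delta)$-rule on that list. The list and constants may depend on the rational parameters involved, but not on $T$ or $\delta$.

Finitely many such relations can be combined by taking the union of their lists. They can be added and multiplied. By decreasing $\varepsilon$, we can also divide by any of the quantities below whose value at $T=\mathrm{id}$ is nonzero.

### 4.2 Analysis of conditional covariances

Fix a good frame. By coherence, the following features of a smoothed chain are well defined.

- The distribution $\pi'$ of $W$, the conditional means $\mu'_U$ and the conditional variances $v'_U$ depend only on the frame.
- The conditional covariance vector $F_{UU'}(a)$ depends only on the input table $P_{UU'}(a)$.
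- The unconditional covariance of $X$ and $Y$ is a function $G(t)$ of their input covariance $t$. This function depends on the frame only through $(\mu_X,\bar\mu_Y)$.

For each faithful chain $(UU'U'';a,b)$,
$$v'_{U'}\,F_{UU''}(ab/v_{U'})\approx F_{UU'}(a)\,F_{U'U''}(b).\tag{5}$$
If $P_{XY}(a)$ is a marginal of a faithful chain $P$, then also
$$G\Big(\sum_w\pi_wa_w\Big)\approx\sum_w\pi'_wF_{XY}(a)_w,\qquad v'_X(w)\approx\mathrm{Var}_{T(P)}(X).\tag{6}$$
Indeed, the corresponding identities hold exactly on $M(g)$, by (4) and by $X\perp W$. Both sides are Lipschitz functions of $T(P)$ near the positive distribution $P$.

**Lemma 2.** *There is a scalar quantity $A_Y$, equal to 1 at $T=\mathrm{id}$, such that*
$$F_{XY}(a)\approx A_Y\,\frac{\pi}{\pi'}\,a$$
*for generic small $a$. Good frames with the same $(\mu_X,\bar\mu_Y)$ have the same $A_Y$ up to $\approx$. The analogous statements hold for $F_{XZ}$ with a quantity $A_Z$.*

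*Proof. Step 1: the configurations of $W$ do not interact.* For each $w$, choose a small generic $\beta_w\ne0$. By Lemma 1, there is a nonzero polynomial $p$ such that all the chains $(XYZ;a,\beta_we_w)$ are faithful when $p(a)\neq0$. For such $a$, coordinate $w$ of (5) gives
$$F_{XY}(a)_w\approx\phi_w(a_w),\qquad\text{where}\quad\phi_w(t)=\frac{v'_Y(w)\,F_{XZ}\big(t\beta_we_w/v_Y(w)\big)_w}{F_{YZ}(\beta_we_w)_w}.\tag{7}$$
At $T=\mathrm{id}$ we have $\phi_w(t)=t$. By (6),
$$G\Big(\sum_w\pi_wa_w\Big)\approx\sum_w\pi'_w\phi_w(a_w).\tag{8}$$

*Step 2: each $\phi_w$ is affine.* The polynomial $p$ vanishes identically on only finitely many hyperplanes $a_w=t$. Choose a small rational $\tau>0$ such that this happens for no $t$ in $J=\{t\in\mathbb Q:0<|t|<\tau\}$.

Fix $w\ne\tilde w$. Let $t,\tilde t,t+h,\tilde t+h\in J$, and suppose that $\tilde h=h\pi_w/\pi_{\tilde w}$ satisfies $|\tilde h|<\tau$. Choose a vector $u$ with $u_w=0$ such that the four vectors
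$$u+(t+h)e_w,\quad u+te_w+\tilde he_{\tilde w},\quad u+(\tilde t+h)e_w,\quad u+\tilde te_w+\tilde he_{\tilde w}$$
have entries in $J$ and are not zeros of $p$. The choice of $\tau$ makes this possible. The first two vectors give the same left side in (8), and so do the last two. Hence
$$\pi'_w\big[\phi_w(t+h)-\phi_w(t)\big]\approx\pi'_{\tilde w}\big[\phi_{\tilde w}(u_{\tilde w}+\tilde h)-\phi_{\tilde w}(u_{\tilde w})\big]\approx\pi'_w\big[\phi_w(\tilde t+h)-\phi_w(\tilde t)\big].\tag{9}$$

Put $D_w=[\phi_w(\tau/2)-\phi_w(\tau/4)]/(\tau/4)$. Any two rational intervals can be divided into finitely many steps of a common small length. Thus (9) gives
$$\phi_w(\tilde t)-\phi_w(t)\approx D_w(\tilde t-t)\qquad\text{for }t,\tilde t\in J\text{ of the same sign}.\tag{10}$$

*Step 3: the intercept vanishes.* Take generic small $c,b$, and put $t=c_wb_w/v_Z(w)$. Apply (5) and (7) to the four chains $(XZY;ic,jb)$ with $i,j\in\{1,2\}$. This gives
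$$v'_Z(w)\,\phi_w(ijt)\approx F_{XZ}(ic)_w\,F_{YZ}(jb)_w,$$
so $\phi_w(t)\phi_w(4t)\approx\phi_w(2t)^2$. Substituting (10) yields $D_wt\,[\phi_w(t)-D_wt]\approx0$, and hence $\phi_w(t)\approx D_wt$. We can choose $t$ of either sign, so (10) extends this relation to all of $J$.

Now (9) shows that $D_w\pi'_w/\pi_w$ is independent of $w$ up to $\approx$. Define $A_Y$ to be one of these values. The formula for $F_{XY}$ follows from (7).

Finally, $p$ vanishes identically on only finitely many hyperplanes $\sum_w\pi_wa_w=t$. Hence (8) gives $G(t)\approx A_Yt$ for all but finitely many small rational $t$. Two frames that share $G$ therefore share $A_Y$. Exchanging $Y$ and $Z$ gives the statements about $F_{XZ}$. □

Write $R_U=v'_U/v_U$.

**Lemma 3.** *For a good frame and generic $b$, not necessarily small,*
$$F_{YZ}(b)^2\approx R_YR_Z\,b^2.\tag{11}$$
*Moreover, up to $\approx$, the quantity $(\pi'_w/\pi_w)^2R_Y(w)$ is the same for all $w$ and all good frames with given $(\mu_X,\bar\mu_Y)$.*

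*Proof.* Apply (5) and Lemma 2 to $(XYZ;a,b)$ and $(XZY;c,b)$, with $a,c$ generic and small. After cancellation,
$$F_{YZ}(b)\approx\frac{A_Z}{A_Y}R_Y\,b,\qquad F_{YZ}(b)\approx\frac{A_Y}{A_Z}R_Z\,b.\tag{12}$$
Multiplying these relations gives (11).

Next, the chain $(YXZ;a,c)$ gives
$$v'_X\,F_{YZ}(ac/v_X)\approx A_YA_Z(\pi/\pi')^2ac.$$
For generic $(a,c)$, the first relation in (12) applies to $b=ac/v_X$. Substitution gives $(\pi'/\pi)^2R_Y\approx A_Y^2/R_X$. By Lemma 2, (6) and coherence, the right side depends only on $(\mu_X,\bar\mu_Y)$, up to $\approx$. □

### 4.3 Analysis of marginal tables

**Lemma 4.** *Consider a good frame in which neither $\bar\mu_Y$ nor any $\mu_Y(w)$ equals $1/2$. Then $\pi'\approx\pi$ and $\mu'_Y\approx\mu_Y$. The same holds with $Z$ in place of $Y$.*

*Proof.* Keep $\pi,\mu_X,\mu_Z$ fixed, and let $\mu=\mu_Y$ vary in the hyperplane $H=\{\mu:\sum_w\pi_w\mu_w=\bar\mu_Y\}$. Generic nearby points of $H$ give good frames with no $\mu_w$ equal to $1/2$. In each such frame, write the smoothed table of $(W,Y)$ as $P(w,y)(1+\ell_y(w))$.

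The quantity in Lemma 3 equals $(1+\ell_0(w))(1+\ell_1(w))$. Let $1+\kappa$ be its value in the original frame at one fixed $w$. Put $z_w=\pi'_w/\pi_w-1$, and let $\sigma$ be the change in the probability of $Y=1$. By coherence, $z$ and $\sigma$ are common to all these frames. In each frame,
$$\begin{gathered}\ell_0(w)+\ell_1(w)-\kappa\approx-\ell_0(w)\ell_1(w),\qquad(1-\mu_w)\ell_0(w)+\mu_w\ell_1(w)=z_w,\\ \sum_w\pi_w\mu_w\ell_1(w)=\sigma,\qquad\sum_w\pi_wz_w=0.\end{gathered}\tag{13}$$

First consider the linear system obtained by replacing the first relation with $\ell_0(w)+\ell_1(w)=\kappa$. It determines each $\ell_y(w)$ linearly from $(z,\kappa)$, and it gives
$$\sum_w\pi_w\mu_w\,\frac{z_w-(1-\mu_w)\kappa}{2\mu_w-1}=\sigma.\tag{14}$$

If (14) holds in all our frames, it is an identity of rational functions on $H$. For each $w$, the hyperplane $H$ contains a point with $\mu_w=1/2$ and all other entries equal to one another. Those entries differ from $1/2$ because $\bar\mu_Y\ne1/2$. Approaching this point in (14) forces $z_w=\kappa/2$. Then $\sum_w\pi_wz_w=0$ gives $\kappa=0$, so $z=0$ and $\sigma=0$.

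The vector $(z,\kappa,\sigma)$ has finite dimension. Thus finitely many frames, which we take to include the original one, already give a linear system with only the zero solution.

Return to (13) for these frames, and let $E$ be the largest absolute value of its unknowns. The linear system has a left inverse that does not depend on $T$, so $E\le C(\delta+E^2)$. Also $E=O(\varepsilon)$. For small $\varepsilon$ we obtain $E\le2C\delta$. □

Combining the lemmas gives the rigidity theorem.

**Theorem 1.** *Let $S\subseteq V\setminus\{X\}$ be nonempty, and let $O$ be a nonempty open set of distributions on $S$. There are a test list $\mathcal L$, a listed distribution $P^*$ with $P^*_S\in O$, and constants $\varepsilon_0,C_0>0$ such that every coherent rule with $\|T(P)-P\|\le\varepsilon_0$ on $\mathcal L$ satisfies*
$$\|T(P^*)_S-P^*_S\|\le C_0\max_{(g,P)\in\mathcal L}\mathrm{dist}\big(T(P),M(g)\big).$$

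*Proof.* Marginalization is continuous and does not increase distances, so it suffices to treat $S=W\cup\{Y,Z\}$. The tables $P_{YZ}(b)$ to which Lemma 3 and both parts of Lemma 4 apply are dense. Choose one in $O$, and extend it to a faithful chain $P^*$.

Lemma 4 gives $\pi'\approx\pi$, $\mu'_Y\approx\mu_Y$ and $\mu'_Z\approx\mu_Z$. Hence (11) becomes $F_{YZ}(b)^2\approx b^2$. Dividing by $F_{YZ}(b)+b$ gives $F_{YZ}(b)\approx b$. The table $T(P^*)_S$ is a polynomial in these four quantities, so $T(P^*)_S\approx P^*_S$. By the convention, this is the assertion. □

If all variables are binary, the theorem covers every nonempty proper subset $S$ of $V$.

### 4.4 Analysis of the score

A rule used for learning sees only empirical distributions, and it may be discontinuous. We transfer Theorem 1 by adding the same noise to all the test networks.

**Theorem 2.** *For $S$, $O$ and $\mathcal L$ as in Theorem 1, there are constants $c,C>0$ with the following property. Let $n\ge C$. Let $T$ be a coherent rule on the empirical distributions whose cells are all at least $c$, with $\|T(\hat P)-\hat P\|\le c$. Suppose that*
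$$\|T(\hat P)_S-\hat P_S\|\ge s\quad\text{whenever }\hat P_S\in O,\qquad\text{where}\quad s\ge C\big(\sqrt{\lambda/m}+n^{-1/2}\big).$$
*Then for some $(g,P)\in\mathcal L$, with probability at least $c$ under $P$, the complete graph has a strictly larger score (1) than the true structure $g$. If $T$ is also $K$-Lipschitz with $K\ge1$, this holds with probability at least $1-CK^2/(ns^2)$.*

*Proof.* For $\xi\in\{0,\dots,\lfloor\sqrt n\rfloor\}^d$ and a listed $P$, define $P^\xi$ by the coordinates
$$P^\xi(x_B)=\frac{\lfloor nP(x_B)\rfloor+\xi_{x_B}}{n}.$$
Its cells are multiples of $1/n$, and $\|P^\xi-P\|\le C_1n^{-1/2}$. Take $c$ smaller than $\varepsilon_0/2$ and smaller than one third of every listed cell probability. For large $n$, each $P^\xi$ lies in the domain of $T$, and $(P^{*\xi})_S\in O$.

The map $P\mapsto P^\xi$ is coherent. Hence $P\mapsto T(P^\xi)$ is coherent, and it is within $\varepsilon_0$ of the identity. It moves $P^*_S$ by at least $s-C_1n^{-1/2}\ge s/2$. We may assume $C_0\ge1$. By Theorem 1, for every $\xi$ some listed pair satisfies
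$$\mathrm{dist}\big(T(P^\xi),M(g)\big)\ge s/(2C_0).\tag{15}$$

Whenever $\mathrm{dist}(Q,M(g))\ge s/(4C_0)$, equation (2) and Pinsker's inequality give
$$\mathrm{Sc}(\text{complete})-\mathrm{Sc}(g)\ge\frac{ms^2}{32C_0^2}-\lambda d>0,\tag{16}$$
provided that $C$ is large enough.

One listed pair satisfies (15) for at least $n^{d/2}/|\mathcal L|$ values of $\xi$, and these values give distinct tables. By Stirling's formula,
$$\Pr\nolimits_P(\hat P=P^\xi)\ge c_1n^{-d/2}e^{-nD(P^\xi\|P)}\ge c_2n^{-d/2},$$
because $D(P^\xi\|P)=O(1/n)$. Summing over $\xi$ and taking $c\le c_2/|\mathcal L|$ proves the first claim.

For the second claim, take the pair satisfying (15) at $\xi=0$, and call its rounded table $P'$. If $\|\hat P-P'\|\le s/(4C_0K)$, then $\hat P$ lies in the domain of $T$, since $s\le c$, and (16) applies. We have $\mathbb E\|\hat P-P'\|^2=O(1/n)$, so Markov's inequality finishes the proof. □

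Say that a sequence of rules has *strength at least* $\alpha_n$ if, for some fixed $S$ and $O$ as above, it moves $\hat P_S$ by $\Omega(\alpha_n/n)$ uniformly over $\hat P_S\in O$. For $\alpha\le n$, rule (3) has strength at least $\alpha$: take any $O$ bounded away from the prior marginal.

**Corollary 1.** *Let $T_n$ be coherent rules of strength at least $\alpha_n$. Suppose that on each compact set of positive distributions they are eventually defined and converge uniformly to the identity. If (1) is consistent with $m_n\ge n$ and $\lambda_n\ge1$, then*
$$\lambda_n=\Omega(\alpha_n^2/n).$$
*In particular, a penalty $\lambda_n=O(\log n)$ requires $\alpha_n=O(\sqrt{n\log n})$.*

*Proof.* Otherwise Theorem 2 applies for infinitely many $n$. The list is finite, so one fixed faithful network is missed with probability at least $c$ infinitely often. □

Equivalently, a prior of strength $\alpha$ needs $n=\Omega(\alpha^2/\log\alpha)$ samples, although its effect on the parameters is already small when $n\gg\alpha$.

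## 5 How robust learning can be

This section shows that the order in Corollary 1 is attained, and then that two of its hypotheses are necessary.

**Lemma 5.** *Let $P$ be positive and faithful to $g$. There is $c_P>0$ with the following property. Suppose that $\lambda/m\to0$, that $Q\to P$ in probability, and that $\mathrm{dist}(Q,M(g))\le c_P\sqrt{\lambda/m}$ with probability tending to one. Then all maximizers of (1) are equivalent to $g$ with probability tending to one.*

*Proof.* Near $P$, the chi-square bound on divergence gives $D(Q\|Q^g)\le C\,\mathrm{dist}(Q,M(g))^2$. For small $c_P$, therefore, $mD(Q\|Q^g)<\lambda$. If $P\in M(g')$ and $g'$ is not equivalent to $g$, then $k(g')\ge k(g)+1$ by faithfulness and Fact 2. Such a $g'$ loses to $g$ by (2). If $P\notin M(g')$, then $D(Q\|Q^{g'})$ has a positive limit, and $g'$ loses because $\lambda/m\to0$. □

**Corollary 2.** *For each test list there is $c>0$ such that, if $\alpha\le c\sqrt{n\log n}$, NIP-BIC recovers every listed structure with probability tending to one. It is consistent if $\alpha=o(\sqrt{n\log n})$.*

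*Proof.* Rule (3) satisfies $\|Q-P\|\le2\alpha/n+O_P(n^{-1/2})$. Apply Lemma 5. □

Thus pseudo-counts are optimal among coherent rules, up to constants. On three variables they are far from optimal.

**Theorem 3.** *On three binary variables there is a coherent rule that smooths each single variable exactly as (3) does, and for which (1), with the $m$ and $\lambda$ of (3), is consistent for every $\alpha=o(n)$.*

*Proof.* Let $\mu_i=\mathbb Ex_i$, and let $y_i$ be $x_i$ standardized to mean 0 and variance 1. Put $\rho_{ij}=\mathbb Ey_iy_j$ and $\nu=\mathbb Ey_1y_2y_3$. These quantities smoothly parametrize the positive distributions, because
$$P(x)=\prod_iP(x_i)\Big(1+\sum_{i<j}\rho_{ij}y_iy_j+\nu y_1y_2y_3\Big).$$

Write $\gamma(\mu_k)=\mathbb Ey_k^3$. The statement $x_i\perp x_j\mid x_k$ means that $\mathbb E[y_iy_j\mid x_k]=\rho_{ik}\rho_{jk}y_k^2$. Testing this equation against $1$ and $y_k$ shows that it is equivalent to
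$$\rho_{ij}-\rho_{ik}\rho_{jk}=0,\qquad\nu-\rho_{ik}\rho_{jk}\gamma(\mu_k)=0.\tag{17}$$

Choose a pair $\{i,j\}$ with the smallest $|\rho_{ij}|$, and let $k$ be the remaining index. The rule keeps all three correlations and sets
$$\mu'_l=\frac{n\mu_l+\alpha/2}{n+\alpha}\quad(l=1,2,3),\qquad\nu'=\nu+\rho_{ik}\rho_{jk}\big(\gamma(\mu'_k)-\gamma(\mu_k)\big).$$
Each smoothed pair table depends only on the corresponding input table, so the rule is coherent. On a compact set of positive distributions it is within $O(\alpha/n)$ of the identity, so it produces distributions for large $n$. It therefore meets the conditions imposed on the rules in Corollary 1.

By Lemma 5, it suffices to show that $\mathrm{dist}(Q,M(g))=O_P(n^{-1/2})$. This is trivial for a complete graph. There are three other cases.

- For a collider, the model is $\rho_{ij}=0$, and the rule leaves $\rho_{ij}$ unchanged.
- For any other two-arc graph, let $x_k$ be the middle variable. Faithfulness and positivity make $|\rho_{ij}|=|\rho_{ik}\rho_{jk}|$ strictly smallest. With probability tending to one the rule selects this pair, and it then leaves both left sides of (17) unchanged.
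- For a graph with at most one arc, the model is defined by the vanishing of $\nu$ and of at least two correlations. The correction to $\nu$ contains one of these correlations as a factor, so it is $O_P(n^{-1/2})$. □

For larger networks, improving the order requires leaving the form (1). Let $n_{ijk}$ count the samples with $x_i=k$ and $\Pi_i=j$, and let $n_{ij}=\sum_kn_{ijk}$. Deleting the pseudo-counts outside the logarithm in NIP-BIC gives
$$\mathrm{Sc}^*(g)=\sum_{i,j,k}n_{ijk}\log\frac{n_{ijk}+\alpha/(r_iq_i)}{n_{ij}+\alpha/q_i}-\tfrac12k(g)\log(n+\alpha).\tag{18}$$
This score is decomposable. It is constant on equivalence classes because its first term is $n\,\mathbb E_{\hat P}\log Q^g$. Evaluating BIC at a Bayesian parameter estimate is an established idea (Chickering and Heckerman, 1997). What we add is its range of robustness.

**Theorem 4.** *For any number of variables and states, $\mathrm{Sc}^*$ is consistent for every $\alpha=o(n)$.*

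*Proof.* For a positive vector $p$, put $|p|=\sum_kp_k$ and $\bar p=p/|p|$. Let $u$ be the uniform distribution on its indices, and define
$$h(p,t)=|p|\,D\Big(\bar p\,\Big\|\,\frac{p+tu}{|p|+t}\Big).$$
The first term of (18) is the maximized log-likelihood minus $n\Phi(g)$, where
$$\Phi(g)=\sum_{i,j}h\big((n_{ijk}/n)_k,\ \alpha/(nq_i)\big).$$
Since $\Phi\to0$ in probability, a structure whose model excludes $P$ loses by order $n$.

By Fact 2, it remains to consider adding one parent to a structure whose model contains $P$. The maximized log-likelihood rises by $O_P(1)$, and the penalty rises by at least $\frac12\log n$. It is enough to show that $\Phi$ falls by at most $O_P(1/n)$.

A new parent with $r$ states splits the vector $p$ of each old configuration into $p^1,\dots,p^r$. The function $h$ is homogeneous of degree one, so the contribution to $\Phi$ changes by
$$\Delta=\frac1r\sum_lh(rp^l,t)-h\Big(\frac1r\sum_lrp^l,\ t\Big).$$
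The vectors $p^l$ are within $O_P(n^{-1/2})$ of their limits, and those limits are proportional to one another. There are three cases.

- If the child is uniform in this configuration, every term is $O_P(1/n)$, because $h(p,t)=O(\|\bar p-u\|^2)$.
- If the new parent is uniform in this configuration, the vectors $rp^l$ have a common limit. Taylor expansion about their mean gives $\Delta=O_P(1/n)$.
- Otherwise, use $h(p,t)=t^2\chi(\bar p)/(2|p|)+O(t^3)$, where $\chi(\bar p)=\sum_k(u_k-\bar p_k)^2/\bar p_k$. All the terms have the same positive limiting $\chi$, and the limiting masses $|rp^l|$ are not all equal. By strict convexity of $1/x$, we have $\Delta\ge0$ with probability tending to one. □

## 6 Numerical example

Take two independent binary variables, each equal to 1 with probability $0.1$. Let the counts equal their expectations, so that the data show no dependence at all, and let $\alpha=100$. Table 1 gives the gain in the first term of each score from adding the arc. The arc is selected when the gain exceeds the penalty.

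Table 1: Gain from a false arc at $\alpha=100$

| $n$ | Smoothed counts | NIP-BIC gain | $\mathrm{Sc}^*$ gain | Penalty |
|---|---|---|---|---|
| 100 | 106, 34, 34, 26 | 3.51 | 2.92 | 2.65 |
| 1,000 | 835, 115, 115, 35 | 6.08 | −1.83 | 3.50 |
| 10,000 | 8125, 925, 925, 125 | 1.38 | −1.21 | 4.61 |

Both scores select the false arc at $n=\alpha$. With ten times as many samples, NIP-BIC favors the arc more strongly, whereas $\mathrm{Sc}^*$ rejects it. The rule of Theorem 3 repairs this example, since it preserves zero correlation. Theorem 1 shows that no coherent repair of the same strength works for all four-variable binary networks.

## 7 Conclusions

This paper determined how far the robustness of NIP-BIC can be improved by changing its smoothing rule. On four or more binary variables, coherent smoothing that moves a proper marginal creates false dependence of the same order. The sensitivity left in NIP-BIC therefore comes from treating the smoothed table as data, and it is shared by nonuniform and nonlinear priors. With a BIC penalty, the tolerable ESS has order $\sqrt{n\log n}$, and NIP-BIC attains this order. A wider range requires a larger penalty or a score of another form, such as (18).

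The lower bound assumes three binary variables and a rule that stays near the data. Its constants depend on the state spaces and on the open set, and we have not estimated them. Their growth with $N$ remains to be determined.
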